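\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\LARGE \bf The Number of Reference Vehicles Needed for a Prescribed $\mathcal{H}_\infty$ Norm in $k$-Nearest Neighbor Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many reference vehicles a $k$-nearest neighbor platoon of $n$ vehicles, $k\ge2$, needs to keep the $\mathcal{H}_\infty$ norm of its velocity tracking dynamics at most $\gamma$. For $\gamma=1$ the answer is known to be $\lceil n/(2k+1)\rceil$. We find the answer along an unbounded sequence of levels $\gamma_p>1$, one for each integer $p\ge2k+2$. It is $\lceil (n+1)/p\rceil$, except that one more vehicle may be needed when $p$ is an odd divisor of $n+1$. For every $\gamma>0$ and $n\ge2k+1$ we show that the answer is $\lceil n/x\rceil$, where $x$ differs from an explicit function of $k$ and $\gamma$ by at most an absolute constant. The results carry over to second-order formation dynamics with unit gains.
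\end{abstract}

\section{Introduction}

The response of a platoon of connected vehicles to disturbances depends on its communication graph and on which vehicles hold the reference signal. For undirected communication, both enter through the smallest eigenvalue of the grounded Laplacian matrix \cite{PS}. Reference vehicles are a limited resource, so a basic design question is how few of them can deliver a required level of robustness.

Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour \cite{source} answered this question for $k$-nearest neighbor platoons at one level. They proved that $\lceil n/(2k+1)\rceil$ reference vehicles are necessary and sufficient for an $\mathcal{H}_\infty$ norm of at most one. For a level $\gamma>1$, their bounds place the minimum between $n/(2k\gamma+1)$ and $\lceil n/(2k+1)\rceil$. As we shall see, both ends can be off by an unbounded factor.

Later work includes a lower bound of the same counting type for undirected platoons \cite{Zheng}, and bounds and algorithms for general graphs \cite{Liu,Wang}. Exact placement results are available for $k=1$, where the reference vehicles cut the graph into independent paths. These include polynomial-time algorithms \cite{Patterson}, and the optimality of the centers of $r$ equal segments when $n/r$ is an odd integer \cite[Theorem 3.3]{Shahbaz}. For $k\ge2$, links pass over the reference vehicles and this decomposition is lost. A continuous problem with a similar coupling was studied by Exner \cite{Exner}, who proved that equidistant repulsive point interactions on a loop maximize the ground state energy for weak and for strong coupling. We are not aware of an earlier sharp count for $k\ge2$ and $\gamma>1$.

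Our contributions, all for $k\ge2$, are as follows.
\begin{itemize}
\item For each integer $p\ge2k+2$ we define a level $\gamma_p$ at which $\lceil (n+1)/p\rceil$ reference vehicles are necessary. This number is also sufficient, except that one more may be needed if $p$ is an odd divisor of $n+1$ (Theorem~\ref{thm:exact}). The main step is to show that equal spacing is the unique optimal arrangement of $r$ reference vehicles on a ring of $rp$ vehicles (Theorem~\ref{thm:ring}).
\item For every $\gamma>0$ and $n\ge2k+1$ we show that the minimum number is $\lceil n/(\Pi_k(\gamma)+O(1))\rceil$, with an explicit function $\Pi_k$ and an error bounded independently of $n$, $k$ and $\gamma$ (Theorem~\ref{thm:all}).
\end{itemize}
We use two classical tools: trial functions that depend only on the distance to the grounded set, as in the method of interior parallels \cite{PW}, and the ground state transform \cite{KLW}. The new work lies in controlling the links that pass over reference vehicles and the links that are missing at the ends of the platoon.

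Sections~\ref{sec:not} and \ref{sec:prob} fix the notation and the problem. Section~\ref{sec:ring} treats rings. Sections~\ref{sec:vel} and \ref{sec:form} give the results for velocity tracking and network formation. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} lists what remains open.

\section{Notations and Definitions}\label{sec:not}

Throughout, $k\ge2$ and $m=2k+1$. The platoon $\mathcal{P}(n,k)$ has vehicles $1,\dots,n$, and $x,y$ are adjacent if $0<|x-y|\le k$. For $N\ge m$, the ring $\mathcal{C}(N,k)$ is defined in the same way with distances taken modulo $N$. The Laplacian matrix of either graph is denoted by $\mathcal{L}$. A nonempty set $\mathcal{R}$ consists of \emph{reference vehicles}, and the other vehicles are \emph{followers}. A \emph{gap} is the difference between the indices of two consecutive reference vehicles.

The grounded Laplacian $\mathcal{L}_g$ is the principal submatrix of $\mathcal{L}$ indexed by the followers. Its smallest eigenvalue $\lambda_1(\mathcal{L}_g)$ is the minimum of $f^T\mathcal{L}f/f^Tf$ over nonzero $f$ that vanish on $\mathcal{R}$, so it cannot decrease when $\mathcal{R}$ is enlarged. We identify functions on $\mathcal{C}(N,k)$ with $N$-periodic functions on $\mathbb{Z}$, on which the Laplacian acts as
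\[
Lf(x)=\sum_{|j|\le k}\big(f(x)-f(x+j)\big).
\]
The symbol of $L$ is
\[
\sigma(\omega)=4\sum_{i=1}^k\sin^2\frac{i\omega}{2}=m-D(\omega),\qquad D(\omega)=\frac{\sin(m\omega/2)}{\sin(\omega/2)}.
\]
With $M_k=\sum_{i=1}^k i^2$, we have for $|\omega|\le\pi$
\begin{equation}\label{eq:sigma}
\min\{4M_k\omega^2/\pi^2,\;k+1\}\le\sigma(\omega)\le\min\{M_k\omega^2,\;4k\}.
\end{equation}
The lower bound uses $|\sin(i\omega/2)|\ge i|\omega|/\pi$ if $|\omega|\le\pi/k$, and $|D(\omega)|\le\pi/|\omega|\le k$ otherwise. It holds for $k=1$ as well.

If $f(x)=g(x)\xi(x)$, expanding the square on each edge gives the ground state transform
\begin{equation}\label{eq:gs}
f^T\mathcal{L}f=\sum_{\text{edges }\{x,y\}}g(x)g(y)\big(\xi(x)-\xi(y)\big)^2+\sum_x g(x)\,(\mathcal{L}g)(x)\,\xi(x)^2 .
\end{equation}
All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $k$.

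\section{Problem Statement}\label{sec:prob}

\subsection{Velocity Tracking and Network Formation}
We use the two models of \cite{source}, with unit control gains. Under a disturbance $\mathbf{w}$, the velocity errors $\mathbf{u}$ of the followers in the first model, and their position errors $\mathbf{y}$ in the second, satisfy
\[
\dot{\mathbf{u}}=-\mathcal{L}_g\mathbf{u}+\mathbf{w},\qquad
\ddot{\mathbf{y}}=-\mathcal{L}_g\mathbf{y}-\mathcal{L}_g\dot{\mathbf{y}}+\mathbf{w}.
\]
The transfer functions are $G(s)=(sI+\mathcal{L}_g)^{-1}$ and $G_{\rm f}(s)=(s^2I+(s+1)\mathcal{L}_g)^{-1}$. Diagonalizing $\mathcal{L}_g$ gives $\|G\|_\infty=1/\lambda_1(\mathcal{L}_g)$. If there are no followers, both norms are taken to be zero.

\subsection{Robustness Levels}
\begin{definition}
For $\gamma>0$, $r^*(n,k,\gamma)$ is the least size of a set $\mathcal{R}$ in $\mathcal{P}(n,k)$ for which $\|G\|_\infty\le\gamma$.
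\end{definition}

Theorem 4 of \cite{source} states that $r^*(n,k,1)=\lceil n/m\rceil$. Its lower bound comes from the trial function equal to one on the followers, which gives
\begin{equation}\label{eq:count}
\|G\|_\infty\ge\frac{n-|\mathcal{R}|}{2k|\mathcal{R}|}.
\end{equation}

\begin{definition}
For an integer $p\ge m$, $\mu_p$ is the value of $\lambda_1(\mathcal{L}_g)$ for the ring $\mathcal{C}(p,k)$ with one reference vehicle, and $\gamma_p=1/\mu_p$.
\end{definition}

The graph $\mathcal{C}(m,k)$ is complete, so $\gamma_m=1$. The same trial function gives $\mu_p\le 2k/(p-1)\le1$.

\section{Smallest Eigenvalue of $\mathcal{L}_g$ on a Ring}\label{sec:ring}

Let $\phi$ be the positive eigenvector for $\mu=\mu_p$, with the reference vehicle at $0$. We view it as a $p$-periodic function that vanishes on $p\mathbb{Z}$ and has maximum $1$. By the Perron--Frobenius theorem it is unique, and hence even. Put $h=\lfloor p/2\rfloor$ and $h'=\lceil p/2\rceil$. Subtracting the equations $L\phi=\mu\phi$ at $t$ and $t+1$ gives
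\begin{equation}\label{eq:diff}
(m-\mu)\big(\phi(t+1)-\phi(t)\big)=\phi(t+k+1)-\phi(t-k),\qquad 1\le t\le p-2.
\end{equation}

\begin{lemma}\label{lem:phi}
Let $p\ge m$. Then $\phi$ is nondecreasing on $[0,h]$, and $\phi(h-k)<1$. With $\sigma_j=\sigma(2\pi j/p)$, the number $\mu_p$ is the unique solution in $(0,\min_{0<j<p}\sigma_j)$ of
\begin{equation}\label{eq:secular}
\frac1\mu=\sum_{j=1}^{p-1}\frac1{\sigma_j-\mu}.
\end{equation}
Moreover, $\sigma_j\ge2\mu_p$ for $0<j<p$, and $\gamma_p=\Theta(p/k+p^2/k^3)$.
\end{lemma}
\begin{IEEEproof}
Consider the closed cone of even $p$-periodic functions $\chi$ that vanish at $0$ and are nondecreasing on $[0,h]$. For such $\chi$ and integers $u,d$,
\begin{equation}\label{eq:order}
u-d,\ u+d\in[0,p]\ \Longrightarrow\ |d|\le u\le p-|d|\ \Longrightarrow\ \chi(u)\ge\chi(d).
\end{equation}
The matrix $mI-\mathcal{L}_g$ replaces $\chi(x)$ by $\sum_{|j|\le k}\chi(x+j)$ at the followers. The increment of this sum from $x$ to $x+1$ is $\chi(x+k+1)-\chi(x-k)$, which is nonnegative for $0\le x<h$ by \eqref{eq:order}. So the matrix preserves the cone. It is nonnegative and primitive, and power iteration shows that $\phi$ lies in the cone. If $\phi(h-k)=1$, then $\phi=1$ on $[h-k,h+k]$ and $\mu=L\phi(h)=0$, which is false.

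We have $(L-\mu)\phi=-c\mathbf{1}_{p\mathbb{Z}}$ with $c>0$. The discrete Fourier coefficients therefore satisfy $(\sigma_j-\mu)\hat\phi_j=-c$, so $\sigma_j\ne\mu$, and $\phi(0)=0$ gives \eqref{eq:secular}. By interlacing, $\mu<\min_{0<j<p}\sigma_j$. The solution is unique because the two sides of \eqref{eq:secular} are monotone in opposite directions. Each term on the right is at most $1/\mu$, so $\sigma_j\ge2\mu$. Hence $\gamma_p=\Theta(\sum_{j=1}^{p-1}1/\sigma_j)$, and \eqref{eq:sigma} completes the proof.
\end{IEEEproof}

For the rest of this section let $p\ge2k+2$, so that $h\ge k+1$. For a nonempty set $S\subset\mathbb{Z}$ define
\[
\psi(x)=\phi(\min\{|x|,h\}),\qquad f_S(x)=\min_{z\in S}\psi(x-z).
\]
Thus $f_S(x)$ is a nondecreasing function of the distance from $x$ to $S$, it vanishes exactly on $S$, and $f_{p\mathbb{Z}}=\phi$. This one function will give both the lower and the upper bounds.

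\begin{lemma}\label{lem:super}
Let $S$ be unbounded in both directions. If every gap of $S$ is at most $p$, then $Lf_S\ge\mu f_S$ outside $S$. If some gap exceeds $p$, then $Lf_S(x)<\mu f_S(x)$ for some $x\notin S$.
\end{lemma}
\begin{IEEEproof}
For the first claim let $x\notin S$. After a translation and a reflection, $0$ and $\ell\le p$ are consecutive points of $S$ and $0<x\le\ell/2$. Then $f_S(x)=\phi(x)$, and it suffices to show $f_S(y)\le\phi(y)$ for $|y-x|\le k$. If $y\le p/2$, then $f_S(y)\le\psi(y)=\phi(y)$. If $y>p/2$, then $\ell\le p$ and $2y\le\ell+2k\le\ell+p$ give $|y-\ell|\le p-y$. So $f_S(y)\le\psi(p-y)=\phi(y)$.

For the second claim let $0$ and $\ell>p$ be consecutive points. On $[0,p]$ we have $f_S\ge\phi$, and $f_S(h')=1$. For $1\le j\le k$ we have $f_S(h'+j)\ge\phi(h+1-j)$, whereas $\phi(h'+j)=\phi(h-j)$. Summing gives $Lf_S(h')\le\mu-(1-\phi(h-k))<\mu$.
\end{IEEEproof}

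For the upper bound we split the quadratic form into contributions of single gaps. For an $N$-periodic function $f$, a finite set $S$ and an integer $\ell\ge1$, put
\begin{align*}
Q_N(f)&=\sum_{x=1}^N\Big[\sum_{j=1}^k\big(f(x+j)-f(x)\big)^2-\mu f(x)^2\Big],\\
E(S)&=\sum_{x\in\mathbb{Z}}\Big[\sum_{j=1}^k\big(f_S(x+j)-f_S(x)\big)^2+\mu\big(1-f_S(x)^2\big)\Big],\\
U(\ell)&=E(\{0,\ell\})-E(\{0\})-\mu\ell .
\end{align*}
The sum defining $E(S)$ has finitely many nonzero terms.

\begin{lemma}\label{lem:glue}
If $S$ is $N$-periodic with gaps $\ell_1,\dots,\ell_r$ in one period, then $Q_N(f_S)\le\sum_iU(\ell_i)$. Moreover, $U(p)=0$.
\end{lemma}
\begin{IEEEproof}
Let $A$ be a finite set with largest element $z$, and let $z'=z+\ell>z$. The functions $\alpha=f_{\{z\}}-f_A$ and $\beta=f_{\{z\}}-f_{\{z,z'\}}$ are nonnegative. They are supported to the left of $z$ and to the right of $z+\ell/2$, respectively, and $f_{A\cup\{z'\}}=f_{\{z\}}-\alpha-\beta$. Expanding the squares gives
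\[
E(A\cup\{z'\})-E(A)-E(\{z,z'\})+E(\{z\})=-2\sum_{0<y-x\le k}\alpha(x)\beta(y)\le0 .
\]
So appending a gap $\ell$ increases $E$ by at most $U(\ell)+\mu\ell$, with equality if $\ell\ge2k$.

Apply this repeatedly to $S\cap[1,TN]$. Since $E(S\cap[1,TN])/T\to Q_N(f_S)+\mu N$ as $T\to\infty$, the inequality follows. For $S=p\mathbb{Z}$ every step is an equality, so $U(p)=Q_p(\phi)=0$.
\end{IEEEproof}

The next lemma is the central estimate. It shows that whatever is gained by shortening some gaps is lost by lengthening others.

\begin{lemma}\label{lem:line}
There is a number $W<0$ such that $U(\ell)\le W(\ell-p)$ for all $\ell\ge1$.
\end{lemma}
\begin{IEEEproof}
In this proof $\sum'$ denotes the sum over $i,j\ge1$ with $i+j=k+1$.

\emph{Step 1: the increments of $U$.} For $l\ge2$ let $\Delta(l)=U(l)-U(l-1)$ and $t=\lfloor l/2\rfloor$. Deleting the entry at $t$ from the sequence $f_{\{0,l\}}$ produces $f_{\{0,l-1\}}$. The deleted value is $\psi(t)$, and the values at $t-i$ and $t+j$ are $\psi(t-i)$ and $\psi(l-t-j)$. The deletion removes the $2k$ edges at $t$, and it joins $t-i$ to $t+j$ whenever $i+j=k+1$. The identity $(c-a)^2+(c-b)^2-(a-b)^2=2(c-a)(c-b)$ then gives
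\begin{equation}\label{eq:Delta}
\Delta(l)=2\sum\nolimits'\big(\psi(t)-\psi(t-i)\big)\big(\psi(t)-\psi(l-t-j)\big)-\mu\psi(t)^2 .
\end{equation}

\emph{Step 2: a conserved quantity.} For $1\le t\le p-1$ let
\begin{equation}\label{eq:W}
W(t)=\sum\nolimits'\big(\phi(t)-\phi(t-i)\big)\big(2\phi(t)-\phi(t+j)-\phi(t+j-1)\big)-\mu\phi(t)^2 .
\end{equation}
Expanding and using $L\phi(t)=\mu\phi(t)$, we get
\[
W(t)=\sum_{x=t-k}^{t-1}\phi(x)\phi(x+k+1)+\sum_{x=t-k}^{t}\phi(x)\phi(x+k)-(m-\mu)\phi(t)^2 .
\]
For $t\le p-2$, the difference $W(t+1)-W(t)$ therefore equals
\[
\big(\phi(t)+\phi(t+1)\big)\big[\phi(t+k+1)-\phi(t-k)-(m-\mu)(\phi(t+1)-\phi(t))\big],
\]
which is zero by \eqref{eq:diff}. Call the common value $W$.

The numbers $A_\pm=\sum_{i=1}^k(1-\phi(h\pm i))$ are nonnegative and add up to $\mu\le1$. Taking $t=h$ in \eqref{eq:W} gives $W\le2A_-A_+-\mu\le\mu^2/2-\mu<0$.

\emph{Step 3: long gaps.} Let $l>p$ and $t=\lfloor l/2\rfloor$. Then $t\ge h'$ and $l-t\ge h+1$. Hence $\psi(t)=1$, and for $1\le i,j\le k$,
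\[
\psi(t-i)\ge\phi(h'-i),\qquad \psi(l-t-j)\ge\phi(h+1-j)=\phi(h'+j-1)\ge\phi(h'+j).
\]
Comparing the nonnegative factors in \eqref{eq:Delta} with those of $W(h')$ gives $\Delta(l)\le W$. Since $U(p)=0$, the lemma holds for $\ell\ge p$.

\emph{Step 4: short gaps.} Let $1\le\ell<p$. We must show that
\begin{equation}\label{eq:short}
\sum_{l=\ell+1}^p\big(\Delta(l)-W\big)\ge0 .
\end{equation}
Write $l=2t+e$ with $e\in\{0,1\}$. All arguments in \eqref{eq:Delta} now lie in $[-h,h]$, where $\psi=\phi$. Subtracting $W(t)$ gives
\[
\Delta(l)-W=\sum_{e'\in\{0,1\}}\sum_{j=1}^k\big(\phi(t)-\phi(v)\big)\big(\phi(u)-\phi(d)\big),
\]
where $u=t+j-e'$, $d=t+e-j$ and $v=t+j-k-1$. The first factor can be negative, so we regroup the terms.

Both $u-d=2j-e-e'$ and $u+d=l-e'$ lie in $[0,p]$. With $w_a=\phi(a)-\phi(a-1)\ge0$, it follows from \eqref{eq:order} that
\[
\phi(u)-\phi(d)=\sum_{|d|<a\le h}w_a\,\mathbf{1}[a\le u\le p-a].
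\]
Group the terms of \eqref{eq:short} by the value of $(e,e',d,a)$. Within a group, $t$ determines $j=t+e-d$ and $v=v(t)=2t+e-d-k-1$, and $t$ ranges over the integers satisfying
\begin{equation}\label{eq:range}
\ell<2t+e\le p,\qquad 1\le t+e-d\le k,\qquad a\le 2t+e-e'-d\le p-a .
\end{equation}
If there are any, they form an interval $[t_1,t_2]\subset[1,h]$, and $t_2$ is the largest integer obeying the three upper bounds. It suffices to prove
\begin{equation}\label{eq:rearr}
\sum_{t=t_1}^{t_2}\phi(v(t))\le\sum_{t=t_1}^{t_2}\phi(t).
\end{equation}

We first show that $|v(t)|\le t_2-1$ on this interval. Since $j\le k$, we have $v(t)\le t-1$. For the other side, put $t^*=1-v(t)=k+2-t-j$. As $t,j\ge1$ and $u\ge a$,
\begin{align*}
2t^*+e&\le2k+1\le p,\\
t^*+e-d&=k+2-2t\le k,\\
2t^*+e-e'-d&=2k+4-2t-2e'-u\le2k+2-a\le p-a .
\end{align*}
So $t^*$ obeys the upper bounds in \eqref{eq:range}, and $t^*\le t_2$ as required.

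Since $\phi$ is even and nondecreasing on $[0,h]$, \eqref{eq:rearr} follows if, for every integer $b\ge1$,
\[
\#\{t\in[t_1,t_2]:|v(t)|\ge b\}\le\#\{t\in[t_1,t_2]:t\ge b\}.
\]
This is clear if $b\le t_1$ or $b\ge t_2$. Otherwise, note that the values $v(t)$ are distinct and have the same parity. Each of the intervals $[b,t_2-1]$ and $[1-t_2,-b]$ contains at most $\lceil(t_2-b)/2\rceil$ of them. The left side is therefore at most $t_2-b+1$, which is the right side.
\end{IEEEproof}

By Lemmas~\ref{lem:glue} and \ref{lem:line}, every $N$-periodic set $S$ with $r\ge1$ points per period satisfies
\begin{equation}\label{eq:key}
Q_N(f_S)\le W(N-rp).
\end{equation}

\begin{theorem}\label{thm:ring}
Let $p\ge2k+2$, and consider $\mathcal{C}(N,k)$ with $r$ reference vehicles, $1\le r<N$. If every gap is at most $p$, then $\lambda_1(\mathcal{L}_g)\ge\mu_p$. If $N\ge rp$, then $\lambda_1(\mathcal{L}_g)\le\mu_p$, with equality if and only if every gap equals $p$.
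\end{theorem}
\begin{IEEEproof}
Let $S=\mathcal{R}+N\mathbb{Z}$. The first claim follows from Lemma~\ref{lem:super} and \eqref{eq:gs} with $g=f_S$. If $N\ge rp$, then \eqref{eq:key} gives $\lambda_1(\mathcal{L}_g)\le\mu_p$. In the case of equality, $f_S$ minimizes the Rayleigh quotient, so $Lf_S=\mu_pf_S$ outside $S$. By Lemma~\ref{lem:super} no gap exceeds $p$, and hence all gaps equal $p$. The converse follows from the first claim.
\end{IEEEproof}

Taking $N=p+1$ and $r=1$, and recalling that $\gamma_p\ge(p-1)/(2k)$, we obtain
\[
1=\gamma_{2k+1}<\gamma_{2k+2}<\gamma_{2k+3}<\cdots\longrightarrow\infty .
\]

\begin{remark}
Some lower bound on $p$ is needed. On $\mathcal{C}(8,2)$, the equally spaced set $\{0,2,4,6\}$ gives each follower two reference neighbors, so $\lambda_1=2$. The set $\{0,1,4,5\}$ gives each follower three, so $\lambda_1=3$.
\end{remark}

\section{Robustness of Velocity Tracking Dynamics}\label{sec:vel}

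\subsection{The Number of Reference Vehicles at the Levels $\gamma_p$}

Vehicles near the ends of a platoon have fewer links than on a ring, so Lemma~\ref{lem:super} does not apply directly. The following proposition shows that slightly shorter end segments make up for the loss.

\begin{proposition}\label{prop:suff}
Let $p\ge2k+2$. Suppose that every gap of $\mathcal{R}$ in $\mathcal{P}(n,k)$ is at most $p$. Suppose also that the number of followers before the first reference vehicle and the number after the last both lie in $[k,p/2-1]$. Then $\|G\|_\infty\le\gamma_p$.
\end{proposition}
\begin{IEEEproof}
Extend $\mathcal{R}$ in both directions by gaps of length $p$ to a set $S$, and let $g=f_S$. By Lemma~\ref{lem:super}, every follower $x$ satisfies
\[
(\mathcal{L}g)(x)\ge\mu g(x)+V(x),\qquad V(x)=\sum_{y\notin[1,n],\ |y-x|\le k}\big(g(y)-g(x)\big).
\]
The function $V$ is supported on the first $k$ and the last $k$ vehicles, which form two disjoint cliques of followers. Any $f$ that vanishes on $\mathcal{R}$ can be written as $g\xi$. By \eqref{eq:gs}, it suffices to prove for each of the two cliques $K$ that
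\begin{equation}\label{eq:end}
\sum_{\{x,x'\}\subset K}g(x)g(x')\big(\xi(x)-\xi(x')\big)^2+\sum_{x\in K}V(x)g(x)\xi(x)^2\ge0 .
\end{equation}

By symmetry we treat the right end. Shift indices so that the last reference vehicle is $0$ and the last vehicle is $a\in[k,p/2-1]$. Then $g=\phi$ on $[0,p]$, $K=[a-k+1,a]$, and $V(x)=\sum_{y=a+1}^{x+k}(\phi(y)-\phi(x))$.

Call distinct $x,x'\in K$ \emph{partners} if $x+x'\ge p-k$. In the terms of $V(x)$ with $y\ge p-a$, substitute $x'=p-y$, which lies in $K$. These terms add up to the sum of $\phi(x')-\phi(x)$ over the partners $x'$ of $x$. The remaining terms have $a<y<p-a$ and are nonnegative. If $x$ has a partner, then $x+k\ge p-a$, so one of the remaining terms is $1-\phi(x)$, at $y=h$. Thus the left side of \eqref{eq:end} is at least
\begin{equation}\label{eq:end2}
\sum_{x\text{ with a partner}}\big(1-\phi(x)\big)\phi(x)\xi(x)^2+\sum_{\text{partners }x'<x}B(x',x),
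\end{equation}
where, with $\alpha=\phi(x)\ge\beta=\phi(x')$,
\[
B(x',x)=\alpha(2\beta-\alpha)\xi(x)^2-2\alpha\beta\,\xi(x)\xi(x')+\beta(2\alpha-\beta)\xi(x')^2 .
\]

Fix $x'$ with $\nu\ge1$ partners larger than itself, and let $\delta=1-\phi(x')$. These partners lie in $[p-k-x',a]$, so $\nu\le x'+k-p/2$. The intervals $[h-k,x']$ and $[p-x',h+k]$ are disjoint and together contain $2x'+2k+2-p\ge2\nu+2$ integers. On both of them $1-\phi\ge\delta$. Therefore
\[
1\ge\mu=L\phi(h)\ge(2\nu+2)\delta .
\]
It follows that $2\beta-\alpha\ge1-2\delta\ge\max\{2\nu\delta,1/2\}$. Minimizing over $\xi(x)$ gives
\[
B(x',x)\ge-\frac{2(\alpha-\beta)^2}{2\beta-\alpha}\,\beta\,\xi(x')^2\ge-\frac{\delta}{\nu}\,\beta\,\xi(x')^2 .
\]
The sum of these $\nu$ bounds is cancelled by the term of $x'$ in the first sum of \eqref{eq:end2}. This proves \eqref{eq:end}.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let $k\ge2$, $n\ge2$ and $p\ge2k+2$. Unless $p$ is an odd divisor of $n+1$,
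\[
r^*(n,k,\gamma_p)=\Big\lceil\frac{n+1}{p}\Big\rceil .
\]
If $p$ is an odd divisor of $n+1$, then $r^*(n,k,\gamma_p)$ equals this number or exceeds it by one.
\end{theorem}
\begin{IEEEproof}
We begin with sufficiency. If $n\le m$, one reference vehicle in the middle is adjacent to all followers and gives $\|G\|_\infty=1$. If $m<n\le2h-1$, one reference vehicle in the middle satisfies the hypotheses of Proposition~\ref{prop:suff}. If $n\ge2h$, take
\begin{equation}\label{eq:arr}
\mathcal{R}=\{h+ip:\ i\ge0,\ h+ip<n+1-h\}\cup\{n+1-h\}.
\end{equation}
Proposition~\ref{prop:suff} applies, and $|\mathcal{R}|=1+\lceil(n+1-2h)/p\rceil$. This is $\lceil(n+1)/p\rceil$ for even $p$ and $\lceil(n+2)/p\rceil$ for odd $p$. The two ceilings differ only if $p$ divides $n+1$.

For necessity, suppose that $r=|\mathcal{R}|\le n/p$ and $\lambda_1(\mathcal{L}_g)\ge\mu$. Reflect the platoon at its ends by setting $S=(\mathcal{R}\cup(1-\mathcal{R}))+2n\mathbb{Z}$. The function $f_S$ is symmetric about $\frac12$ and about $n+\frac12$. Let $f$ be its restriction to $[1,n]$. By \eqref{eq:key},
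\[
2f^T(\mathcal{L}-\mu I)f+X=Q_{2n}(f_S)\le2W(n-rp)\le0,
\]
where $X$ is the sum of $(f_S(x)-f_S(y))^2$ over the pairs at distance at most $k$ that straddle $\frac12$ or $n+\frac12$. Both terms on the left are nonnegative, so both vanish. Hence $\mathcal{L}f=\mu f$ at the followers, and $X=0$ then gives $Lf_S=\mu f_S$ outside $S$.

By Lemma~\ref{lem:super} no gap of $S$ exceeds $p$, so all gaps equal $p$. One of them is centered at $\frac12$. Therefore $p$ is odd and $f_S(x)=\phi(x+h)$. Since $X=0$, the function $f_S$ is constant on $[1-k,k]$, that is, $\phi=1$ on $[h+1-k,h+k]$. As $k\ge2$, equation \eqref{eq:diff} at $t=h-1$ gives $\phi(h-k-1)=1$. This contradicts Lemma~\ref{lem:phi}. So $\|G\|_\infty\le\gamma_p$ requires $rp\ge n+1$.
\end{IEEEproof}

The theorem also locates the optimum between consecutive levels, and for a fixed budget.

\begin{corollary}\label{cor:between}
Let $k\ge2$ and $n\ge2$. If $p\ge m$ and $\gamma_p\le\gamma<\gamma_{p+1}$, then
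\begin{equation}\label{eq:between}
\Big\lceil\frac{n+1}{p+1}\Big\rceil\le r^*(n,k,\gamma)\le\Big\lceil\frac{n+2}{p}\Big\rceil .
\end{equation}
If $1\le r\le n/m$, then
\begin{equation}\label{eq:budget}
\gamma_{\lfloor n/r\rfloor}\le\min_{|\mathcal{R}|=r}\|G\|_\infty\le\gamma_{\lceil(n+2)/r\rceil}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{thm:exact} and monotonicity in $\gamma$ and $\mathcal{R}$. When the index of the level is $m$, use $r^*(n,k,1)=\lceil n/m\rceil$ in \eqref{eq:between} and the bound \eqref{eq:count} in \eqref{eq:budget}.
\end{IEEEproof}

\subsection{A Formula for Arbitrary Levels}

Let $\tau(\omega)=4M_k\sin^2(\omega/2)$ and $\rho=1/\sigma-1/\tau$. Since $|\sin(i\omega/2)|\le i|\sin(\omega/2)|$, we have $\rho\ge0$. For $k\ge2$ the function $\rho$ is not identically zero, and we show below that it is bounded. Define
\begin{equation}\label{eq:Pi}
\frac1{\kappa_k}=\frac1{2\pi}\int_{-\pi}^{\pi}\rho(\omega)\,d\omega,\qquad
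\Pi_k(\gamma)=2\sqrt{M_k\gamma}\;\arctan\Big(\frac{\kappa_k}{2}\sqrt{\frac{\gamma}{M_k}}\Big).
\end{equation}
The function $\Pi_k$ is increasing. The next lemma shows that it nearly inverts $p\mapsto\gamma_p$.

\begin{lemma}\label{lem:inv}
We have $\kappa_k=m+O(1)$, and $\Pi_k(\gamma_p)=p+O(1)$ for all $p\ge m$.
\end{lemma}
\begin{IEEEproof}
Since $\sigma=m-D$, we can write
\[
\rho=\frac1m+\frac{D}{m^2}+\eta,\qquad \eta=\frac{D^2}{m^2\sigma}-\frac1\tau .
\]
We claim that on $[-\pi,\pi]$
\begin{equation}\label{eq:eta}
m|\eta(\omega)|+|\eta'(\omega)|=O\big(1/(1+m^2\omega^2)\big).
\end{equation}
For $|\omega|\ge1/m$ this follows from $\sigma=\Theta(m)$, $D=O(1/|\omega|)$, $D'=O(m/|\omega|)$, $\tau=\Theta(m^3\omega^2)$ and $\tau'=O(m^3|\omega|)$. On the complex disc $|\omega|\le2/m$, the cosine series shows that $\sigma$ and $\tau$ both have the form $M_k\omega^2(1+\epsilon)$ with $|\epsilon|\le k^2|\omega|^2/10$. So $\rho$ is analytic and $O(1/m)$ on this disc, and Cauchy's estimate gives $\rho'=O(1)$ for $|\omega|\le1/m$. Together with $|D|\le m$ and $|D'|\le m^2$ on the real line, this proves \eqref{eq:eta}.

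Consequently $\rho=O(1/m)$, and $\eta$ has mean $O(1/m^2)$ and total variation $O(1/m)$. The mean of $D$ is $1$, so $1/\kappa_k=1/m+O(1/m^2)$. This gives the first claim.

Let $\rho_j$ and $\tau_j$ be the values at $2\pi j/p$. Averaging over these $p$ points is exact for $D$, a trigonometric polynomial of degree $k<p$. For $\eta$, the error of the average is at most the total variation divided by $p$. Hence
\begin{equation}\label{eq:riemann}
\sum_{j=1}^{p-1}\rho_j=\frac{p}{\kappa_k}+O(1/m).
\end{equation}

Let $\mu=\mu_p$. Since $\mu<\sigma_1\le\tau_1$, there is $\theta\in(0,2\pi/p)$ with $\tau(\theta)=\mu$. The function $\cos p\theta-1$ is a constant multiple of $\prod_{j=0}^{p-1}(\cos\theta-\cos(2\pi j/p))$. Taking logarithmic derivatives gives
\[
\sum_{j=0}^{p-1}\frac1{\tau_j-\mu}=-\frac{p\cot(p\theta/2)}{2M_k\sin\theta}.
\]
Subtract this from the identity $\sum_{j=0}^{p-1}1/(\sigma_j-\mu)=0$, which is \eqref{eq:secular}. We obtain
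\begin{equation}\label{eq:cot}
\frac{p\cot(p\theta/2)}{2M_k\sin\theta}=\sum_{j=1}^{p-1}\frac{\rho_j}{(1-\mu/\sigma_j)(1-\mu/\tau_j)}=\frac p{\kappa_k}+O(1/m).
\end{equation}
For the last step, $\tau_j\ge\sigma_j\ge2\mu$ shows that the $j$th term lies between $\rho_j$ and $\rho_j(1+6\mu/\sigma_j)$. Also $\sum_{j\ge1}\mu/\sigma_j\le1$ by \eqref{eq:secular}, so \eqref{eq:riemann} applies. The sum in \eqref{eq:cot} is nonnegative, and hence $\theta\le\pi/p$.

Put $p'=\frac2\theta\arctan\frac{\kappa_k}{2M_k\sin\theta}$. By \eqref{eq:cot}, $\cot(p\theta/2)-\cot(p'\theta/2)=O(m^2\theta/p)$. For $A,B\in(0,\pi/2]$ we have $|\cot A-\cot B|\ge2|A-B|/(\pi AB)$. Moreover $m^2\theta^2=O(\mu/m)=O(1/p)$. Therefore
\[
|p-p'|=O(m^2\theta^2p')=O(p'/p).
\]
If $p$ exceeds a suitable absolute constant, this forces $p'\le2p$, and then $p'=p+O(1)$. Both $\theta$ and $\sin\theta$ differ from $2\sin(\theta/2)=(M_k\gamma_p)^{-1/2}$ by a factor $1+O(p^{-2})$. By concavity of $\arctan$, we get $\Pi_k(\gamma_p)=p'(1+O(p^{-2}))=p+O(1)$. Only finitely many pairs $(k,p)$ remain, because $p\ge2k+1$, and they are absorbed in the constant.
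\end{IEEEproof}

Levels below one call for more than $n/m$ reference vehicles. In that range a clustered arrangement nearly attains \eqref{eq:count}.

\begin{lemma}\label{lem:dense}
There are absolute constants $C_0,C_1>0$ such that, if $n\ge m$ and $x=n/r\in[C_1,m]$, then some set of $r$ reference vehicles in $\mathcal{P}(n,k)$ gives $\|G\|_\infty\le(x+C_0)/m$.
\end{lemma}
\begin{IEEEproof}
Let $q_0=\lceil m/x\rceil\le r$, and write $r=\sum_iq_i$ with $q_0\le q_i<2q_0$. Cut the platoon into blocks after the vehicles $\lfloor x(q_1+\dots+q_i)\rfloor$. Deleting the edges between blocks can only lower $\lambda_1$, so it suffices to treat one block. Write $q=q_i$, and let $b$ be the length of the block. Then $m\le b\le4m$ and $b\le(x+1)q$. Also $q\le4m/x\le k/2$ if $C_1\ge20$.

Choose vehicles $k+1,\dots,k+q$ of the block as reference vehicles. Each is adjacent to at least $m-2q$ followers. Let $\beta_y\in[0,q]$ count the reference neighbors of follower $y$. The mean of these numbers satisfies $\bar\beta\ge q(m-2q)/b$.

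The graph induced by the $N=b-q$ followers contains $\mathcal{P}(N,k')$, where $k'=k-q\ge k/2$ and $2k'<N\le4m$. Reflect a zero-mean function on $\mathcal{P}(N,k')$ to the ring $\mathcal{C}(2N,k')$. This doubles its squared norm. It multiplies the Laplacian form by at most four, since at most two of the new edges fold onto any old edge. By \eqref{eq:sigma} with $k'$ in place of $k$, the second Laplacian eigenvalue of the follower graph is therefore at least $cm$, for an absolute constant $c>0$.

The grounded Laplacian of the block is the Laplacian of the follower graph plus $\diag(\beta_y)$. On a unit vector whose zero-mean part is $w$, its quadratic form is at least
\[
cm\|w\|^2+\bar\beta-3q\|w\|\ \ge\ \frac{q(m-2q)}{b}-\frac{9q^2}{4cm}\ =\ \frac{qm}{b}\big(1-O(1/x)\big).
\]
Since $q/b\ge1/(x+1)$, this is at least $m/(x+C_0)$ when $C_0$ and $C_1$ are large enough.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
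There is an absolute constant $C$ with the following property. For all $k\ge2$, $n\ge2k+1$ and $\gamma>0$, there is a real number $x>0$ such that
\[
r^*(n,k,\gamma)=\lceil n/x\rceil\qquad\text{and}\qquad|x-\Pi_k(\gamma)|\le C .
\]
\end{theorem}
\begin{IEEEproof}
As $x$ runs through an interval, $\lceil n/x\rceil$ skips no integer. So it suffices to find positive $x_1,x_2=\Pi_k(\gamma)+O(1)$ with $\lceil n/x_2\rceil\le r^*\le\lceil n/x_1\rceil$.

If $\gamma\ge1$, choose $p\ge m$ with $\gamma_p\le\gamma<\gamma_{p+1}$. Then $\Pi_k(\gamma)=p+O(1)$ by Lemma~\ref{lem:inv} and monotonicity. By \eqref{eq:between} we may take $x_1=p-2$ and $x_2=p+1$.

If $\gamma<1$, then $\arctan z=z+O(z^3)$ and $\kappa_k=m+O(1)$ give $\Pi_k(\gamma)=m\gamma+O(1)$. By \eqref{eq:count} we may take $x_2=m\gamma+1$. If $m\gamma<C_0+2C_1$, take $x_1=1$. Otherwise take $x_1=m\gamma-C_0$ and $r=\lceil n/x_1\rceil$. Since $n\ge x_1$, we have $C_1\le x_1/2\le n/r\le x_1$, and Lemma~\ref{lem:dense} gives $r^*\le r$.
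\end{IEEEproof}

\begin{remark}
Formula \eqref{eq:Pi} has two regimes. As $\gamma/k\to0$ we have $\Pi_k(\gamma)\sim\kappa_k\gamma$, which is of the order predicted by \eqref{eq:count}. As $\gamma/k\to\infty$ we have $\Pi_k(\gamma)\sim\pi\sqrt{M_k\gamma}$. In the second regime, for long platoons, the lower bound $n/(2k\gamma+1)$ is too small by a factor of order $\sqrt{\gamma/k}$. The upper bound $\lceil n/m\rceil$ is too large by a factor of order $\sqrt{k\gamma}$.
\end{remark}

\section{Robustness of Network Formation Dynamics}\label{sec:form}

As computed in the proof of \cite[Theorem 6]{source}, the peak gain of $1/(s^2+\lambda s+\lambda)$ is
\[
F(\lambda)=\begin{cases}2/\sqrt{\lambda^3(4-\lambda)},&0<\lambda\le2,\\ 1/\lambda,&\lambda>2.\end{cases}
\]
That theorem shows that $\lceil n/m\rceil$ reference vehicles suffice for $\|G_{\rm f}\|_\infty\le F(1)=2/\sqrt3$. The results above extend it to other levels and supply the corresponding lower bounds.

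\begin{corollary}\label{cor:form}
For $\gamma>0$, the least number of reference vehicles in $\mathcal{P}(n,k)$ that achieves $\|G_{\rm f}\|_\infty\le F(1/\gamma)$ is $r^*(n,k,\gamma)$. Theorems~\ref{thm:exact} and \ref{thm:all} therefore apply to this number, under the same hypotheses.
\end{corollary}
\begin{IEEEproof}
The function $F$ is a strictly decreasing bijection of $(0,\infty)$. Diagonalizing $\mathcal{L}_g$ gives $\|G_{\rm f}\|_\infty=F(\lambda_1(\mathcal{L}_g))=F(1/\|G\|_\infty)$.
\end{IEEEproof}

Table~\ref{tab:orders} follows from \eqref{eq:budget} and Lemma~\ref{lem:phi}. It covers the budgets between the two cases tabulated in \cite{source}, a single reference vehicle and $\lceil n/m\rceil$ of them, and it includes the dependence on $k$.

\begin{table}[h]
\centering
\caption{Best $\mathcal{H}_\infty$ norm with $r$ reference vehicles, for $k\ge2$ and $1\le r\le n/(2k+1)$.}
\label{tab:orders}
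\renewcommand{\arraystretch}{1.8}
\begin{tabular}{cc}
\hline
Velocity tracking & Network formation\\
\hline
$\Theta\big(\frac{n}{rk}+\frac{n^2}{r^2k^3}\big)$ & $\Theta\Big(\big(\frac{n}{rk}+\frac{n^2}{r^2k^3}\big)^{3/2}\Big)$\\
\hline
\end{tabular}
\end{table}

\section{Numerical Examples}\label{sec:ex}

The levels below are rounded solutions of \eqref{eq:secular}. They are not used in the proofs.

The platoon simulated in \cite{source} is $\mathcal{P}(36,4)$, which needs four reference vehicles at level one. For $k=4$ we have $\gamma_{12}\approx1.43$, $\gamma_{13}\approx1.58$, $\gamma_{18}\approx2.44$ and $\gamma_{19}\approx2.63$. By \eqref{eq:budget}, the best norm with three reference vehicles lies between $\gamma_{12}$ and $\gamma_{13}$. With two, it lies between $\gamma_{18}$ and $\gamma_{19}$. The sets $\{6,19,31\}$ and $\{9,28\}$ from \eqref{eq:arr} satisfy the respective upper bounds.

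For $k=2$ we have $\rho(\omega)=1/(15+10\cos\omega)$, so $\kappa_2=5\sqrt5$ and
\[
\Pi_2(\gamma)=2\sqrt{5\gamma}\,\arctan\big(\tfrac52\sqrt\gamma\big).
\]
Here $\gamma_6\approx1.309$ and $\gamma_{10}\approx2.884$, with $\Pi_2(\gamma_6)\approx6.3$ and $\Pi_2(\gamma_{10})\approx10.2$. At level $\gamma_{10}$, the bounds of \cite{source} show that $\mathcal{P}(100,2)$ needs between $8$ and $20$ reference vehicles. Theorem~\ref{thm:exact} shows that it needs exactly $11$.

\section{Summary and Conclusions}\label{sec:con}

For $k$-nearest neighbor platoons with $k\ge2$, we extended the sharp count of reference vehicles from the level one to the levels $\gamma_p$, $p\ge2k+2$ (Theorem~\ref{thm:exact}). For $n\ge2k+1$ and every level, we expressed the count through a spacing that is known up to an absolute additive constant (Theorem~\ref{thm:all}). Both results carry over to network formation (Corollary~\ref{cor:form}).

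Three points remain open. When $p$ is an odd divisor of $n+1$, Theorem~\ref{thm:exact} leaves two consecutive values. We have not found the exact count for general levels between consecutive $\gamma_p$ or below one. Finally, we have not computed the constant in Theorem~\ref{thm:all}, although for $\gamma\ge1$ the bounds \eqref{eq:between} are fully explicit.

\end{document}
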